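# From linear multigrid to Rayleigh quotient multigrid: non-asymptotic convergence of successive Rayleigh–Ritz corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rayleigh quotient multigrid, multiplicative Schwarz eigensolvers and coordinate relaxation minimize the Rayleigh quotient of a symmetric positive definite pencil over one correction space after another. We bound the effect of a sweep in terms of the contraction number $\gamma$ of the corresponding linear solver. Between the two smallest eigenvalues an explicit contraction estimate holds for arbitrary spanning subspaces. A second estimate holds between any two consecutive eigenvalues if the Rayleigh quotient lies below its minima on the non-coarse correction spaces. It shows how a coarse space reduces the dependence on the spectral gap. Almost every initial vector whose Rayleigh quotient lies below the minima on all correction spaces leads to the smallest eigenvalue.

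For diffusion problems with Lipschitz coefficients on uniformly refined meshes, it follows that Rayleigh quotient multigrid contracts everywhere below the second eigenvalue. The rate is independent of the number of levels, and no condition on the coarsest mesh is needed. If that mesh has a sufficiently small size $H$ and the problem is $H^2$-regular, each cycle reduces the eigenvalue error of every vector by the factor $\gamma^2+O(H^2)$.

**Key words.** Rayleigh quotient multigrid, subspace correction, coordinate relaxation, Temple inequality, elliptic eigenvalue problem.

## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Ax=\lambda Mx$. The smallest one is the minimum of
$$\rho(x)=x^TAx/x^TMx .$$
Suppose that $\mathbb R^n=V_0+V_1+\dots+V_J$. The *coarse space* $V_0\neq\mathbb R^n$ may be $\{0\}$, and the other spaces are non-zero. A *sweep* starts from $y_{-1}=x\ne0$, computes

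$$y_j=\text{a minimizer of $\rho$ on }\operatorname{span}\{y_{j-1}\}+V_j,\qquad j=0,\dots,J,\tag{1.1}$$

and returns $x'=y_J$. Coordinate axes give coordinate relaxation [6, 16], and subdomain spaces give Schwarz eigensolvers [5, 10]. The nodal functions of a mesh hierarchy give the Rayleigh quotient multigrid method (RQMG) of Mandel and McCormick [11].

For linear systems the analogous sweep is well understood [1, 18, 19]; see [20] for a recent extension to composite quadratic problems. Its contraction number is
$$\gamma=\|(I-P_J)\cdots(I-P_0)\|_A<1,$$
where $P_j$ is the $A$-orthogonal projection onto $V_j$.

Less is known about (1.1), because $\rho$ is not convex. McCormick [12] gave a two-level theory. Cai, Mandel and McCormick [3] treated RQMG as a linear method with varying shifts, a viewpoint that we also use. For a sufficiently fine coarsest mesh they proved local convergence of the V-cycle and convergence of full multigrid. Chan and Sharapov [5] derived local estimates from convex subspace correction theory. Small coarse mesh sizes also enter the analysis of two-level Jacobi–Davidson methods [17]; see [9] for recent multilevel work. Global convergence is known when fresh, uniformly random directions replace the fixed spaces [2].

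Gradient eigensolvers have a more complete theory. Their estimates bound the decrease of
$$\Delta_{i,i+1}(\lambda)=\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda}$$
on the whole interval $(\lambda_i,\lambda_{i+1})$, and a linear solver enters only through its contraction number [7, 13]. Neymeyr, Ovtchinnikov and Zhou [14] determined the sharp factors for the Euclidean gradient and for exact-inverse preconditioning. The latter factor tends to $(\lambda_i/(2\lambda_{i+1}-\lambda_i))^2$ as $\lambda_n\to\infty$. Thus even an exact linear solver gives slow convergence when the gap is small.

We establish estimates of this kind for (1.1) and show how the coarse space overcomes that limitation. Write $\lambda=\rho(x)$, $\lambda'=\rho(x')$ and $\theta_j=\min_{V_j}\rho$, with $\theta_0=\infty$ if $V_0=\{0\}$. There are three main results.

- For arbitrary subspaces and every $x$ with $\lambda_1<\lambda<\lambda_2$,
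$$\frac{\Delta_{1,2}(\lambda')}{\Delta_{1,2}(\lambda)}\le\Big(1+\frac{(1-\gamma^2)(1-\lambda_1/\lambda_2)}{16J}\Big)^{-1}.$$
A refined version is independent of the number of levels for RQMG.
- If $\lambda<\theta_1,\dots,\theta_J$, then the factor in any interval is at most $1-c(1-\gamma^2)(1-\kappa)$. Here $\kappa\le\lambda_i/\lambda_{i+1}$ tends to zero as the coarse space improves. The explicit constant $c$ tends to one as the parameter $\lambda\nu$ of Section 2 tends to zero, and the bound is sharp in that limit.
- For almost every $x$ with $\lambda<\theta_0,\dots,\theta_J$, repeated sweeps converge to an eigenvector for $\lambda_1$.

To our knowledge these results are new for (1.1). Two features of [14] guide the proofs. Its three-dimensional worst case suggests the cubic polynomial in Lemma 3.1. Its affine normalization, in which the level sets of $\rho$ are ellipsoids, is used in Lemma 3.2.

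Section 2 compares the nonlinear sweep with the linear one, and Section 3 estimates residuals. Section 4 contains the central theorem and two examples. Section 5 identifies the limit of the iteration, and Section 6 treats RQMG.

## 2. Comparison with the linear sweep

We use the notation
$$(u,v)=u^TAv,\qquad\|u\|^2=(u,u),\qquad|u|^2=u^TMu .$$
Orthogonality refers to $(\cdot,\cdot)$. The operator $T=A^{-1}M$ is self-adjoint with eigenvalues $\mu_i=1/\lambda_i$, and $|u|^2=(u,Tu)$. We put $\mu=1/\lambda$ and $\mu'=1/\lambda'$. The residual
$$s(x)=Tx-x/\rho(x)$$
is orthogonal to $x$, and (1.1) implies $P_js(y_j)=0$.

**Lemma 2.1.** *Let $\rho(y)<\theta_j$. Then the minimizer of $\rho$ on $\operatorname{span}\{y\}+V_j$ is unique up to scaling and can be written as $S_j(y)=y+d$ with $d\in V_j$. Its Rayleigh quotient $\rho'$ satisfies*
$$(\rho(y)-\rho')\,|y|^2=\|d\|^2-\rho'|d|^2\ge(1-\rho'/\theta_j)\|d\|^2.\tag{2.1}$$

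*Proof.* The form $(u,(I-\rho'T)v)$ is positive semidefinite on the trial space, and its kernel consists of the minimizers and zero. It is positive definite on $V_j$, which has codimension one. Hence the kernel is spanned by one vector $y+d$. The quadratic form therefore has the same value at $y$ and at $d$. □

For a family $z=(z_j)$ with $z_j\in V_j$ let $\|z\|_\Sigma^2=\sum_j\|z_j\|^2$. Let $\nu$ be the smallest constant with
$$\sum_{j,k=1}^J|u_j^TMv_k|\le\nu\,\|u\|_\Sigma\|v\|_\Sigma\qquad(u_j,v_j\in V_j,\ j\ge1).\tag{2.2}$$
The coarse space does not enter this definition, and for RQMG we shall find $\nu=O(H^2)$. With indices $j\ge1$, inequality (2.2) implies
$$1/\theta_j\le\nu,\qquad\Big|\sum_jz_j\Big|\le\sqrt\nu\,\|z\|_\Sigma,\qquad\|(P_jTx)_j\|_\Sigma\le\sqrt\nu\,|x|.\tag{2.3}$$
The third inequality is the dual of the second.

The progress of the linear sweep through $V_p,\dots,V_J$ is measured by
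$$\ell_p(v)^2=\|v\|^2-\|(I-P_J)\cdots(I-P_p)v\|^2,\qquad\ell_{J+1}=0 .$$
That sweep adds to $v$ the corrections $z_j\in V_j$ defined by $P_j(v+z_p+\dots+z_j)=0$. By Pythagoras, $\ell_p(v)=\|z\|_\Sigma$. Thus $\ell_p$ is a seminorm, and
$$\ell_p(v)\le\|v\|,\qquad\ell_0(v)^2\ge(1-\gamma^2)\|v\|^2,\qquad\ell_p(v)=\ell_{p+1}(v)\ \text{ if }P_pv=0.\tag{2.4}$$

For $1\le p\le J$ and $\lambda<\min_{j\ge p}\theta_j$ define the increasing function
$$C_p(\lambda)=\frac{1+12\lambda\nu}{\sqrt{1-\lambda/\min_{j\ge p}\theta_j}},$$
and put $C_{J+1}=0$. The next theorem bounds the nonlinear progress from below by the linear progress on the residual. Neither the residual nor $\lambda\nu$ has to be small.

**Theorem 2.2.** *Let $1\le p\le J$ and $\lambda=\rho(x)<\min_{j\ge p}\theta_j$. If the corrections in $V_p,\dots,V_J$ lead from $x$ to a vector with Rayleigh quotient $\lambda'$, then*
$$\ell_p(s(x))^2\le C_p(\lambda)^2\,\mu(\mu'-\mu)\,\|x\|^2 .$$

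*Proof.* Let $\|x\|=1$, so that $|x|^2=1/\lambda$. Put $w=(I-\lambda T)x=-\lambda s(x)$ and
$$u=\ell_p(w),\quad\varepsilon=\lambda\nu,\quad\delta=1-\lambda/\min_{j\ge p}\theta_j,\quad t=\sqrt{1-\lambda'/\lambda},\quad b=t/\sqrt\delta .$$
The assertion is equivalent to
$$u\sqrt{1-t^2}\le(1+12\varepsilon)\,b.\tag{2.5}$$

We begin with a stability bound. If $z_j\in V_j$ and $P_j(z_p+\dots+z_j)=f_j$, then the Gauss–Seidel energy identity reads
$$\sum_j(f_j,z_j)=\tfrac12\Big\|\sum_jz_j\Big\|^2+\tfrac12\|z\|_\Sigma^2 .$$
Hence
$$\|z\|_\Sigma\le2\|f\|_\Sigma.\tag{2.6}$$
In particular, (2.3) gives $\ell_p(Tx)\le2\sqrt\nu\,|x|$, so that
$$u\le\ell_p(x)+\lambda\,\ell_p(Tx)\le1+2\sqrt\varepsilon.\tag{2.7}$$

By Lemma 2.1 the nonlinear iterates are $y_j=x+D_j$ with $D_j=d_p+\dots+d_j$ and $d_j\in V_j$. With $\rho_j=\rho(y_j)$, the condition $P_j(I-\rho_jT)y_j=0$ becomes
$$P_j(w+D_j)=f_j,\qquad f_j=\rho_jP_jTD_j-(\lambda-\rho_j)P_jTx .$$
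Estimate the first term of $f_j$ by duality and (2.2), and the second by (2.3). This gives $\|f\|_\Sigma\le\varepsilon\|d\|_\Sigma+t^2\sqrt\varepsilon$. The corrections of the linear sweep for $w$ solve the same system with $f=0$. Applying (2.6) to the difference, we get
$$u\le(1+2\varepsilon)\|d\|_\Sigma+2t^2\sqrt\varepsilon.\tag{2.8}$$

By (2.3), $x$ and all iterates satisfy $|y_j|\le\lambda^{-1/2}(1+\sqrt\varepsilon\,\|d\|_\Sigma)$. Summation of (2.1) therefore yields $\delta\|d\|_\Sigma^2\le t^2(1+\sqrt\varepsilon\,\|d\|_\Sigma)^2$, that is,
$$(1-b\sqrt\varepsilon)\|d\|_\Sigma\le b .$$
If $b\sqrt\varepsilon<1$, multiply (2.8) by $1-b\sqrt\varepsilon$ and use $t\le b$ to obtain
$$u\le b\,\big(1+2\varepsilon+\sqrt\varepsilon\,(2t+u)\big).\tag{2.9}$$
If $b\sqrt\varepsilon\ge1$, then (2.9) holds trivially.

For $t=0$ this gives $u=0$. Otherwise let $R=u/b$. By (2.7) and (2.9),
$$R\le1+4\varepsilon+(2t+1)\sqrt\varepsilon.\tag{2.10}$$
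If $\varepsilon\ge1/16$, then $(2t+1)\sqrt{1-t^2}\le2$ and $\sqrt\varepsilon\le4\varepsilon$ prove (2.5).

If $\varepsilon<1/16$, then $R\le2$ by (2.10), and $\delta\ge1-\varepsilon>15/16$ by (2.3). Thus $u\le2.1\,t$, and (2.9) gives
$$R\le1+2\varepsilon+4.1\,t\sqrt\varepsilon\le1+11\varepsilon+t^2/2\le(1+11\varepsilon)(1+t^2/2).$$
Since $(1+t^2/2)\sqrt{1-t^2}\le1$, inequality (2.5) follows. □

## 3. Residual analysis

For $\lambda\in(\lambda_i,\lambda_{i+1})$ put
$$\alpha=\mu_i-\mu,\qquad\beta=\mu-\mu_{i+1},\qquad g_i=\mu_i-\mu_{i+1},\qquad\tau=\mu'-\mu .$$
Then $\Delta_{i,i+1}(\lambda)=(\lambda_i/\lambda_{i+1})\,\alpha/\beta$. For $\lambda_i<\lambda'\le\lambda$ it follows that
$$\frac{\Delta_{i,i+1}(\lambda')}{\Delta_{i,i+1}(\lambda)}=1-\frac{g_i\tau}{\alpha(\beta+\tau)}=\Big(1+\frac{g_i\tau}{(\alpha-\tau)\beta}\Big)^{-1}.\tag{3.1}$$
The operator $(T-\mu_i)(T-\mu_{i+1})$ is positive semidefinite, which gives Temple's inequality
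$$\|s(x)\|^2\ge\alpha\beta\,\|x\|^2.\tag{3.2}$$

After a coarse correction this can be improved. We measure the quality of $V_0$ by $\Lambda$ and define $\kappa$ as follows:
$$\Lambda=\min_{0\ne v\perp V_0}\rho(v),\qquad\kappa=\min\Big\{\frac{\lambda_i}{\lambda_{i+1}},\ \frac1{1+\Lambda g_i}\Big\}.\tag{3.3}$$
A related gain from Galerkin orthogonality is familiar in a posteriori error estimation [4].

**Lemma 3.1.** *Let $\lambda=\rho(x)\in(\lambda_i,\lambda_{i+1})$ and $s(x)\perp V_0$. Suppose that $\lambda'>\lambda_i$ and $c\in(0,1]$ satisfy $\mu\tau\|x\|^2\ge c\,\|s(x)\|^2$. Then*
$$\frac{\Delta_{i,i+1}(\lambda')}{\Delta_{i,i+1}(\lambda)}\le1-c(1-\kappa).$$
*If $\Lambda g_i\ge1$, then also*
$$\frac{\lambda'-\lambda_i}{\lambda-\lambda_i}\le1-\frac{c\,\Lambda g_i}{1+\Lambda g_i}.$$

*Proof.* Let $\|x\|=1$, $s=s(x)$, $\eta=1/\Lambda$ and $S=T-\mu$. The operator
$$T(T-\mu_i)(T-\mu_{i+1})=(S+\mu)(S-\alpha)(S+\beta)$$
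is positive semidefinite. The moments of $S$ satisfy
$$(x,Sx)=0,\qquad(x,S^2x)=\|s\|^2,\qquad(x,S^3x)=(s,Ss)\le(\eta-\mu)\|s\|^2,$$
where the last step uses $s\perp V_0$. Expanding the cubic gives
$$(\eta+\beta-\alpha)\|s\|^2\ge\mu\alpha\beta .$$
Together with (3.2) this shows that $Z=\min\{\mu,\eta+\beta-\alpha\}$ is positive and that $\tau\ge c\alpha\beta/Z$. By (3.1) the $\Delta$-ratio is at most $1-cg_i/(Z+c\alpha)$. The first assertion follows from
$$Z+c\alpha\le\min\{\mu_i,\eta+g_i\}=g_i/(1-\kappa).$$

If $\eta\le g_i$, then
$$\frac\beta Z\ge\frac{g_i-\alpha}{\eta+g_i-2\alpha}\ge\frac{g_i}{\eta+g_i}.$$
The second assertion follows because $(\lambda'-\lambda_i)/(\lambda-\lambda_i)\le1-\tau/\alpha$. □

The zeros of the cubic correspond to $\lambda_i$, $\lambda_{i+1}$ and $\lambda_n=\infty$, the three eigenvalues of the limiting worst case in [14].

Without a hypothesis on $\theta_j$, a correction may move the iterate far and hardly lower $\rho$. Below $\lambda_2$ the change of the residual can still be controlled.

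**Lemma 3.2.** *Let $\rho(y)<\lambda_2$, and let $z$ minimize $\rho$ on any subspace containing $y$. Scale the vectors so that $(y,e)=(z,e)=1$, where $e$ is an eigenvector for $\lambda_1$. With $\xi=1/\rho(y)$ and $\xi'=1/\rho(z)$,*
$$\|s(z)-s(y)\|\le2\sqrt{\xi'(\xi'-\xi)}\ \|y\| .$$

*Proof.* The scaling is possible because $\rho\ge\lambda_2$ on $e^\perp$. Let $v=z-y\in e^\perp$. Since $s(z)$ is orthogonal to $y$ and $z$,
$$(v,(\xi'-T)v)=(y,(\xi'-T)y)=(\xi'-\xi)\|y\|^2 .$$
On $e^\perp$ we have $0\le\xi'-T\le\xi'$. Hence $\|(\xi'-T)v\|^2\le\xi'(\xi'-\xi)\|y\|^2$. The assertion follows from
$$s(z)-s(y)=(T-\xi')v-(\xi'-\xi)y$$
and $\xi'-\xi\le\xi'$. □

### 3.1. An improved estimate for steepest descent

Lemma 3.1 also applies to a preconditioned gradient step that follows a coarse correction.

**Corollary 3.3.** *Let $\lambda=\rho(x)\in(\lambda_i,\lambda_{i+1})$, $s(x)\perp V_0$ and $\|I-B^{-1}A\|_A\le\gamma_B<1$. Let $\lambda'$ be the minimum of $\rho$ on $W=\operatorname{span}\{x,B^{-1}(Ax-\lambda Mx)\}$. Then $\lambda'\le\lambda_i$ or*
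$$\frac{\Delta_{i,i+1}(\lambda')}{\Delta_{i,i+1}(\lambda)}\le1-(1-\gamma_B^2)(1-\kappa).$$

*Proof.* Let $\|x\|=1$ and $s=s(x)$. Since $B^{-1}As\in W$, the projection of $Tx=\mu x+s$ onto $W$ has squared norm at least $\mu^2+(1-\gamma_B^2)\|s\|^2$. Let $y$ be its normalization. Then
$$\mu\mu'\ge(x,Tx)(y,Ty)\ge(y,Tx)^2\ge\mu^2+(1-\gamma_B^2)\|s\|^2,$$
so Lemma 3.1 applies with $c=1-\gamma_B^2$. □

For $B=A$ the factor is $\kappa$. It tends to zero as $\Lambda\to\infty$, whereas the sharp factor without a coarse space [14] is fixed by the spectrum.

## 4. Convergence estimates for the sweep

We now combine Sections 2 and 3. If a minimizer in (1.1) is not unique, any choice is allowed.

**Theorem 4.1.** *Let $x'$ result from $x\ne0$ by the sweep (1.1), and let $\lambda=\rho(x)$, $\lambda'=\rho(x')$.*

1. **Estimate in any interval.** *Let $\lambda\in(\lambda_i,\lambda_{i+1})$ and $\hat\lambda=\min\{\lambda,\theta_0\}<\min_{j\ge1}\theta_j$. Then $\lambda'\le\lambda_i$ or, with $\kappa$ from (3.3),*
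$$\frac{\Delta_{i,i+1}(\lambda')}{\Delta_{i,i+1}(\lambda)}\le1-\frac{(1-\gamma^2)(1-\kappa)}{C_1(\hat\lambda)^2}.$$

2. **Estimate for every vector.** *Let $\theta_0<\min_{j\ge1}\theta_j$ and $\Lambda g_1>1$. Then*
$$\lambda'-\lambda_1\le\Big(1-\frac{1-\gamma^2}{C_1(\theta_0)^2}\cdot\frac{\Lambda g_1}{1+\Lambda g_1}\Big)(\lambda-\lambda_1).$$

3. **Estimate for arbitrary subspaces.** *Let $\lambda\in(\lambda_1,\lambda_2)$. Choose $N\in\{0,\dots,J\}$ such that $\lambda<\theta_j$ for all $j>N$; the choice $N=J$ is always admissible. Then*
$$\frac{\Delta_{1,2}(\lambda')}{\Delta_{1,2}(\lambda)}\le\Big(1+\frac{(1-\gamma^2)(1-\lambda_1/\lambda_2)}{\big(4\sqrt N+C_{N+1}(\lambda)\big)^2}\Big)^{-1}.$$

*Proof.* Write $s_j=s(y_j)$ and $\xi_j=1/\rho(y_j)$, so that $\mu\le\xi_0\le\dots\le\xi_J=\mu'$.

**Case 1.** We have $\rho(y_0)\le\hat\lambda$ and $P_0s_0=0$. By (2.4) and Theorem 2.2,
$$(1-\gamma^2)\|s_0\|^2\le\ell_1(s_0)^2\le C_1(\hat\lambda)^2\,\xi_0(\mu'-\xi_0)\|y_0\|^2.\tag{4.1}$$
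If $\lambda'>\lambda_i$, apply Lemma 3.1 to $y_0$ with $c=(1-\gamma^2)/C_1(\hat\lambda)^2$. The claim follows because $\Delta_{i,i+1}$ is increasing.

**Case 2.** Split any $v$ as $v_0+v_1$ with $v_0\in V_0$ and $v_1\perp V_0$. Then $|v|\le\theta_0^{-1/2}\|v_0\|+\Lambda^{-1/2}\|v_1\|$. This gives Aronszajn's inequality $\mu_1\le1/\theta_0+1/\Lambda$. Since $1/\Lambda<g_1$, we obtain $\rho(y_0)\le\theta_0<\lambda_2$. If $\lambda'>\lambda_1$, use (4.1), the bound $\hat\lambda\le\theta_0$ and the second assertion of Lemma 3.1 for $y_0$.

**Case 3.** Assume $\lambda'>\lambda_1$, and scale $y_0,\dots,y_N$ as in Lemma 3.2. Let $y_k$ have the largest norm $X$ among these vectors. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$\omega:=\sum_{j=1}^N\|s_j-s_{j-1}\|\le2X\sqrt{N\mu'\tau}.$$
Since $P_js_j=0$, the relations (2.4) show that
$$\ell_j(s_{j-1})\le\ell_{j+1}(s_j)+\|s_j-s_{j-1}\| .$$
Summation yields $\ell_0(s_0)=\ell_1(s_0)\le\ell_{N+1}(s_N)+\omega$. Moreover,
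$$\ell_{N+1}(s_N)\le C_{N+1}(\lambda)\,X\sqrt{\mu'\tau}.$$
This is trivial for $N=J$, and otherwise it follows from Theorem 2.2 for $y_N$. Therefore
$$\sqrt{1-\gamma^2}\,\|s_k\|\le\ell_0(s_k)\le\ell_0(s_0)+\omega\le\big(4\sqrt N+C_{N+1}(\lambda)\big)X\sqrt{\mu'\tau}.$$
On the other hand, Temple's inequality for $y_k$ gives
$$\|s_k\|^2\ge(\mu_1-\xi_k)(\xi_k-\mu_2)X^2\ge(\alpha-\tau)\beta X^2 .$$
Since $\mu'\le\mu_1$, the two estimates imply
$$\frac{\tau}{(\alpha-\tau)\beta}\ge\frac{1-\gamma^2}{\mu_1\big(4\sqrt N+C_{N+1}(\lambda)\big)^2}.$$
Insert this into (3.1) and use $g_1/\mu_1=1-\lambda_1/\lambda_2$. □

### 4.1. Sharpness and a counterexample

By (2.3), $C_1(\hat\lambda)\to1$ as $\hat\lambda\nu\to0$. The factor in Case 1 then tends to $1-(1-\gamma^2)(1-\kappa)$. *This limit cannot be improved for any $\gamma\in[0,1)$ and $\kappa\in(0,1)$.*

To see this, let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. Let $g>0$, $0<\zeta<\eta<1-g$ and $b^2=(1-g-\eta)(\eta-\zeta)$. For small $\sigma>0$ take
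$$A=I,\qquad M=\begin{pmatrix}1&\sigma&0&0\\ \sigma&\eta&b&0\\0&b&1-g+\zeta-\eta&0\\0&0&0&\zeta\end{pmatrix}.$$
The middle block has the eigenvalues $1-g$ and $\zeta$. Choose
$$V_0=\operatorname{span}\{e_1,e_3,e_4\},\qquad V_1=\operatorname{span}\{\sqrt{1-\gamma^2}\,e_2+\gamma e_4\}.$$
The linear contraction number is $\gamma$. Also $\Lambda=1/\eta$ and $\nu=(1-\gamma^2)\eta+\gamma^2\zeta$.

The coarse correction leaves $x=e_1$ unchanged, and second-order perturbation theory gives
$$\mu_1=1+\frac{g+\eta-\zeta}{g(1-\zeta)}\sigma^2+O(\sigma^4),\qquad\mu'=1+\frac{1-\gamma^2}{1-\nu}\sigma^2+O(\sigma^4).$$
Let $\sigma\to0$ and then $\zeta\to0$. The $\Delta_{1,2}$-ratio tends to
$$1-\frac{(1-\gamma^2)(1-\kappa)}{1-\nu},\qquad\kappa=\frac\eta{\eta+g}.$$
Letting $\eta,g\to0$ with a fixed quotient proves the claim.

*Case 3 does not extend to the higher intervals.* Let $M=I$, $V_j=\operatorname{span}\{e_{j+1}\}$ for $j=0,\dots,3$, and
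$$A=\begin{pmatrix}2-\sigma&0&1&0\\0&2-2\sigma&0&1\\1&0&2-3\sigma&0\\0&1&0&2-4\sigma\end{pmatrix}.$$
The sweep from $e_1$ visits $e_2$, $e_3$ and $e_4$, and all minimizers are unique up to scaling. Thus $\lambda=2-\sigma$ and $\lambda'=2-4\sigma$. As $\sigma\to0$ we have $\lambda_2\to1$, $\lambda_3\to3$ and $\gamma,\nu\to1/2$, yet the $\Delta_{2,3}$-ratio tends to one. The effect resembles Powell's cycling of coordinate descent [15].

## 5. Convergence to the smallest eigenvalue

Let
$$\theta_*=\min_{0\le j\le J}\theta_j,\qquad\Omega=\{x\ne0:\ \rho(x)<\theta_*\}.$$
By Lemma 2.1 the sweep is the map $F=S_J\circ\dots\circ S_0:\Omega\to\Omega$. Every eigenvector in $\Omega$ is a fixed point, so convergence to $\lambda_1$ cannot hold for all initial vectors in general.

The usual proof that saddle points are avoided requires an invertible Jacobian [8], whereas $DF$ is singular everywhere. We replace invertibility by the stabilization of the rank of $DF^k$. The cone argument that accompanies it is standard in stable manifold theory.

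**Theorem 5.1.** *For every $x\in\Omega$ the iterates $F^k(x)$ converge to an eigenvector. For almost every $x\in\Omega$ its eigenvalue is $\lambda_1$.*

*If $\theta_0=\theta_*$ and some minimizer of $\rho$ on $V_0$ is not an eigenvector, then the Rayleigh quotients converge to $\lambda_1$ for almost every $x\in\mathbb R^n$.*

*Proof.* **Convergence.** The Rayleigh quotients decrease to a limit in some interval $[\lambda_i,\lambda_{i+1})$. By Case 1 of Theorem 4.1 the limit is $\lambda_i$, and the convergence is geometric. By (2.1) the relative corrections $\|d\|/\|y\|$ also decay geometrically. Hence the iterates, including the intermediate ones, converge to some $p\ne0$. We have $P_js(p)=0$ for all $j$, so $p$ is an eigenvector.

**Linearization.** Fix an eigenvalue $\lambda_*\in(\lambda_1,\theta_*)$ with eigenspace $K$. We must show that the initial vectors with limit in $K$ form a null set. The operator $I-\theta_*T$ has at least two negative eigenvalues, so the open set $\Omega$ is connected.

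Any critical point of $d\mapsto\rho(y+d)$ on $V_j$ with value below $\theta_j$ is the minimizer of Lemma 2.1, and its Hessian is positive definite. By the implicit function theorem $F$ is real analytic.

Put $b(u,v)=(u,(I-\lambda_*T)v)$, which is positive definite on each $V_j$. Differentiate $P_js(S_j(y))=0$ at $p\in K\setminus\{0\}$, where $\nabla\rho(p)=0$. This shows that $I-DS_j(p)$ is the $b$-orthogonal projection onto $V_j$. Thus $E=DF(p)$ does not depend on $p$, and
$$Eh=h+\sum_jz_j,\qquad b(Eh,Eh)=b(h,h)-\phi(h)^2,\qquad\phi(h)^2=\sum_jb(z_j,z_j),$$
where $z_j\in V_j$ are the successive corrections. The seminorm $\phi$ vanishes exactly on $K$. Hence, for some constant $C$,
$$|b(h,h)|\le C\phi(h)^2,\qquad\|Eh\|^2-\|h\|^2\le C\|h\|\phi(h).$$

**An expanding cone.** Let $Q(h)=-b(h,h)-\vartheta\|h\|^2$. For small $\vartheta>0$ an eigenvector $e$ for $\lambda_1$ satisfies $Q(e)>0$. If $Q(h)>0$, then $\vartheta\|h\|^2\le C\phi(h)^2$. After decreasing $\vartheta$ if necessary, this gives
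$$Q(Eh)-Q(h)\ge(1-C^{3/2}\sqrt\vartheta)\,\phi(h)^2\ge\frac{\vartheta}{2C}\|h\|^2 .$$
So there are $c>0$ and a convex neighborhood $\mathcal N$ of $E$ such that
$$Q(Gh)\ge(1+c)\,Q(h)\qquad\text{if }G\in\mathcal N,\ Q(h)>0.\tag{5.1}$$

**Stabilization of the rank.** Let $r_k$ be the maximal rank of $DF^k$ on $\Omega$. This sequence does not increase, so it is constant from some index $m$ on. Since $F$ is analytic and $\Omega$ is connected, almost every $x$ satisfies $\operatorname{rank}DF^k(x)=r_k$ for all $k$. Call such points regular. At a regular point the chain rule and a comparison of dimensions give
$$\operatorname{range}DF^{k+m}(x)=\operatorname{range}DF^m(F^k(x))\qquad\text{for all }k.\tag{5.2}$$

**The null set.** Cover $K\setminus\{0\}$ by countably many open balls $U\subset\Omega$ on which $DF\in\mathcal N$. It suffices to show that each set
$$\mathcal B=\{x\text{ regular}:\ F^l(x)\in U\text{ for all }l\ge k\}$$
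is null. Suppose instead that $x\in\mathcal B$ is a density point.

By (5.1), $Q$ is positive at $DF^m(F^k(x))e$. By (5.2) this vector equals $DF^{k+m}(x)h$ for some $h$. Consequently
$$Q\big(F^{k+m}(\tilde x)-F^{k+m}(x)\big)>0$$
for all $\tilde x$ in a small truncated open cone with vertex $x$ and axis $h$. By density, this cone contains a point $\tilde x\in\mathcal B$.

For $l\ge k+m$ the differences $h_l=F^l(\tilde x)-F^l(x)$ satisfy $h_{l+1}=G_lh_l$, where $G_l\in\mathcal N$ is the mean of $DF$ over a segment in $U$. By (5.1), $Q(h_l)\to\infty$. This contradicts the boundedness of $U$.

**Arbitrary initial vectors.** Let $\theta_0=\theta_*$, and let $u$ be a minimizer on $V_0$ with $s(u)\ne0$. If $(x,s(u))\ne0$, then $\rho(u+tx)<\theta_0$ for a suitable small $t\ne0$. Hence $x+V_0$ meets $\Omega$. The complement of a hyperplane is therefore covered by countably many translates $\Omega+v$ with $v\in V_0$. The first correction is the same for $x$ and $x-v$, so the exceptional set is null. □

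## 6. Rayleigh quotient multigrid

Consider $-\operatorname{div}(a\nabla u)=\lambda u$ with zero Dirichlet values on a bounded, connected Lipschitz polyhedron of dimension at most three. Let the coefficient $a$ be symmetric, Lipschitz continuous and uniformly positive definite. The smallest eigenvalue $\lambda_1^\infty$ of this problem is simple.

We use linear elements on nested, shape-regular, quasi-uniform meshes obtained by uniform refinement, with sizes $h_k\simeq2^{-k}H$ for $k=0,\dots,L$. The matrices $A$ and $M$ belong to level $L$. Let $V_0$ be the finite element space of level $0$. Let $V_1,\dots,V_J$ be the spans of the single nodal functions of levels $1,\dots,L$, ordered by increasing level.

Then (1.1) is an RQMG cycle with an exact coarse correction and one post-smoothing sweep. Its linear counterpart is the V-cycle with Gauss–Seidel post-smoothing. For that method it is known that $\gamma\le\gamma_*<1$ with $\gamma_*$ independent of $L$ [1, 18].

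**Theorem 6.1.** *In this setting the following statements hold.*

1. *For every coarsest mesh there is a $q<1$, independent of $L$, such that*
$$\Delta_{1,2}(\lambda')\le q\,\Delta_{1,2}(\lambda)\qquad\text{whenever }\lambda=\rho(x)<\lambda_2 .$$
*If $\lambda_1<\lambda_2$, the iteration reaches this range from almost every $x$ with $\rho(x)<\theta_*$. If $\theta_0<\lambda_2$, the first coarse correction reaches it from every $x\ne0$.*

2. *Suppose that the source problem is $H^{1+r}$-regular with $0<r\le1$. There are $H_0>0$ and $C$, independent of $H$ and $L$, such that for $H\le H_0$ and every $x\ne0$,*
$$\lambda'-\lambda_1\le(\gamma^2+CH^{2r})(\lambda-\lambda_1).$$

*Proof.* By the Friedrichs inequality a nodal function of level $k$ has Rayleigh quotient at least $c_0h_k^{-2}$. At any point at most four nodal functions of one level are non-zero. Hence, for $u_j\in V_j$,
$$\Big\|\sum_{j\ge1}|u_j(\cdot)|\Big\|_{L^2}\le\sum_{k\ge1}\frac{2h_k}{\sqrt{c_0}}\Big(\sum_{j\text{ of level }k}\|u_j\|^2\Big)^{1/2}\le CH\|u\|_\Sigma .$$
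The left side of (2.2) is at most the product of two such $L^2$-norms. Thus $\nu\le CH^2$, uniformly in $L$.

**Case 1.** The discrete eigenvalues decrease to the continuous ones as $L\to\infty$. So $\lambda_2\le\bar\lambda$ for some $\bar\lambda$ independent of $L$. Moreover, $\lambda_1/\lambda_2$ is bounded away from one over all $L$ with $\lambda_1<\lambda_2$.

Let $N$ count the nodal functions on the levels with $c_0h_k^{-2}<2\bar\lambda$. Then $N$ is bounded independently of $L$, and $C_{N+1}(\lambda)\le\sqrt2\,(1+12\bar\lambda\nu)$. Case 3 of Theorem 4.1 gives the estimate. The remaining assertions follow from Theorem 5.1 and from $\rho(y_0)\le\theta_0$.

**Case 2.** The Aubin–Nitsche argument gives $1/\Lambda\le CH^{2r}$. We also have $\theta_0\to\lambda_1^\infty$ as $H\to0$, and $g_1\ge1/\theta_0-1/\lambda_2^\infty$. For small $H$ the hypotheses of Case 2 of Theorem 4.1 are therefore satisfied. By (2.3), $C_1(\theta_0)^{-2}\ge1-25\theta_0\nu$. So the factor in that case is at most
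$$\gamma^2+25\theta_0\nu+\frac1{\Lambda g_1}\le\gamma^2+CH^{2r}.\qquad\square$$

Pre-smoothing can only lower the Rayleigh quotient. Both contraction estimates therefore remain valid, with the same $\gamma$, when pre-smoothing is added.

## 7. Conclusion

The contraction number of a linear subspace correction method with exact local solves yields non-asymptotic estimates for the corresponding eigensolver. Between $\lambda_1$ and $\lambda_2$ no further assumption on the subspaces is needed. In the higher intervals some assumption is necessary, and it suffices that the Rayleigh quotient lies below its minima on $V_1,\dots,V_J$.

For the problems of Section 6, the coarsest mesh affects the size of the convergence factor below $\lambda_2$ but not its uniformity in the number of levels. As that mesh is refined, the bound tends to the factor $\gamma^2$ of the linear cycle. By comparison, steepest descent with exact-inverse preconditioning retains the factor $(\lambda_1/(2\lambda_2-\lambda_1))^2$ in the limit of fine meshes.

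The analysis concerns a single vector and exact local minimization. The constants $12$ and $4$ have not been optimized. Theorem 5.1 gives no bound on the number of sweeps spent above $\lambda_2$.

## References

[1] J.H. Bramble and J.E. Pasciak. New estimates for multilevel algorithms including the V-cycle. *Math. Comp.*, 60:447–471, 1993.

[2] J. Bresch and O. Melnyk. Stochastic Rayleigh–Ritz ascent: Global linear convergence under a spectral gap. arXiv:2610.42071, 2026.

[3] Z. Cai, J. Mandel, and S. McCormick. Multigrid methods for nearly singular linear equations and eigenvalue problems. *SIAM J. Numer. Anal.*, 34:178–200, 1997.

[4] E. Cancès, G. Dusson, Y. Maday, B. Stamm, and M. Vohralík. Guaranteed and robust a posteriori bounds for Laplace eigenvalues and eigenvectors: Conforming approximations. *SIAM J. Numer. Anal.*, 55:2228–2254, 2017.

[5] T.F. Chan and I. Sharapov. Subspace correction multi-level methods for elliptic eigenvalue problems. *Numer. Linear Algebra Appl.*, 9:1–20, 2002.

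[6] D.K. Faddeev and V.N. Faddeeva. *Computational methods of linear algebra.* Freeman, San Francisco, 1963.

[7] A.V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[8] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[9] Q. Liang, X. Xu, and Q. Zhang. Adaptive multilevel methods for the Maxwell eigenvalue problem. arXiv:2603.29718, 2026.

[10] S.H. Lui. Domain decomposition methods for eigenvalue problems. *J. Comput. Appl. Math.*, 117:17–34, 2000.

[11] J. Mandel and S. McCormick. A multilevel variational method for $Au=\lambda Bu$ on composite grids. *J. Comput. Phys.*, 80:442–452, 1989.

[12] S. McCormick. Multilevel adaptive methods for elliptic eigenproblems: A two-level convergence theory. *SIAM J. Numer. Anal.*, 31:1731–1745, 1994.

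[13] K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Anal.*, 50:3188–3207, 2012.

[14] K. Neymeyr, E. Ovtchinnikov, and M. Zhou. Convergence analysis of gradient iterations for the symmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 32:443–456, 2011.

[15] M.J.D. Powell. On search directions for minimization algorithms. *Math. Program.*, 4:193–201, 1973.

[16] A. Ruhe. SOR-methods for the eigenvalue problem with large sparse matrices. *Math. Comp.*, 28:695–710, 1974.

[17] W. Wang and X. Xu. On the convergence of a two-level preconditioned Jacobi–Davidson method for eigenvalue problems. *Math. Comp.*, 88:2295–2324, 2019.

[18] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Rev.*, 34:581–613, 1992.

[19] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 15:573–597, 2002.

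[20] *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization.* Preprint, arXiv:2612.49630.
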